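# Computing Optimal Self-Concordant Barriers to High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct self-concordant barriers whose parameter is linear in the dimension and which can be evaluated exactly with polynomial work. For a polytope in $\mathbb R^n$ with $m$ constraints and any fixed $\delta>0$, we give an $O(n)$-self-concordant barrier that can be evaluated in depth $\widetilde O(m^\delta)$, plus a term logarithmic in the distance to the boundary. For an arbitrary convex body given by a membership oracle, we give an $(n+\delta)$-self-concordant barrier that can be evaluated in polynomial time. Both barriers depend on a random seed that is drawn once and then serves for all points. Earlier high-precision results lost factors of $\log m$ in the parameter, and earlier optimal barriers could only be estimated by sampling, in time polynomial in the inverse accuracy.

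## 1 Introduction to Optimal Barriers

We study the cost of evaluating a self-concordant barrier whose parameter has the optimal order.

**Definition 1** [NN94]. Let $K\subset\mathbb R^n$ be a convex body with interior $\Omega$. Let $F:\Omega\to\mathbb R$ be a $C^3$ function with $\nabla^2F\succ0$ that tends to infinity at $\partial K$, and put $\|h\|_x^2=\nabla^2F(x)[h,h]$. Then $F$ is a *$\nu$-self-concordant barrier* if, for all $x$ and $h$,
$$|\nabla^3F(x)[h,h,h]|\le2\|h\|_x^3,\qquad|\nabla F(x)[h]|\le\sqrt\nu\,\|h\|_x .$$

**Motivation.** Path-following methods take $O(\sqrt\nu\log(1/\epsilon))$ steps. Every convex body has a barrier with $\nu=O(n)$, and a simplex or a cube requires $\nu\ge n$ [NN94]. The existence proof uses volumes of polar bodies and does not give an efficiently computable function. The volumetric barrier [Vai96] and the Lewis weight barrier [LS19] were designed to narrow this gap.

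**Our Goal.** We want $\nu=O(n)$ together with the two properties that Fazel, Lee, Padmanabhan, and Sidford [FLPS22] obtained for the Lewis weight barrier: high precision and low depth.

**Prior Results.** The universal and entropic barriers have parameter $n$ [LY21, BE19, Che23]. They can be estimated to error $\epsilon$ by random walks in time $\mathrm{poly}(n,1/\epsilon)$. Evaluating the universal barrier to high precision amounts to computing volumes of polytopes, which is #P-hard [DF88].

Lee and Sidford [LS19] gave a polynomial-time barrier for polytopes with $\nu=O(n\log^5m)$, and [FLPS22] showed how to evaluate it to high precision in polylogarithmic depth. Later work reduced the number of leverage score computations needed for Lewis weights [GSZ26, Pad26] and extended the barrier to semidefinite programs [SZ26]. In all of these the parameter retains logarithmic factors. To our knowledge, no $O(n)$-barrier for general polytopes was known to be computable either to high precision in polynomial time or, even to low precision, with polynomial work in sublinear depth.

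### 1.1 Our Contribution

Throughout, $B\subseteq K\subseteq RB$, where $B$ is the Euclidean unit ball. For a query point $x\in\Omega$, write $\ell=\log\big(2R/\min\{1,\mathrm{dist}(x,\partial K)\}\big)$. A *seed* is a read-only sequence of independent random numbers. Our algorithms are deterministic once the seed is fixed.

**Theorem 1 (Main Theorem (Parallel)).** *Fix $\delta\in(0,1]$. There are a constant $C_\delta$ and an algorithm with the following property. Let $K=\{x:\mathbf Ax+\mathbf 1\ge0\}$ with $\mathbf A\in\mathbb R^{m\times n}$. With probability at least $1-2^{-n}$ over the seed, there is a $C_\delta n$-self-concordant barrier $\psi$ for $K$ such that, for every $x\in\Omega$, the algorithm returns $\psi(x)$, $\nabla\psi(x)$ and $\nabla^2\psi(x)$ exactly. It uses $(m\ell)^{O_\delta(1)}$ work and $O_\delta\big((m^\delta+\ell)\log^{O(1)}(m\ell)\big)$ depth.*

As in [FLPS22], Theorem 1 counts operations on real numbers. We allow arithmetic, comparisons, rounding and elementary functions, and the seed may contain Gaussians. The next theorem counts bit operations.

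**Theorem 2 (Main Theorem (Sequential)).** *Let $K$ be any convex body given by a membership oracle, and let $\delta\in(0,1]$. With probability at least $1-2^{-n}$ over the seed, there is an $(n+\delta)$-self-concordant barrier $\psi$ for $K$ such that, for every rational $x\in\Omega$, the numbers $\psi(x)$, $\nabla\psi(x)$ and $\nabla^2\psi(x)$ are rational and are computed exactly. The time is polynomial in $n$, $1/\delta$, $\ell$ and the bit length of $x$.*

**Remark 1.** The depth in Theorem 1 is an arbitrarily small power of $m$, but it is not polylogarithmic. We do not know how to make it so, or how to remove the seed. The polynomials in the work bounds are large, and we claim no faster algorithm for linear programming.

| Barrier | Bodies | Parameter | Work for error $\epsilon$ | Depth |
|---|---|---|---|---|
| [NN94, LY21, BE19] | all | $n$ | $\mathrm{poly}(1/\epsilon)$, randomized | polynomial |
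| [LS19] | polytopes | $O(n\log^5m)$ | $\mathrm{polylog}(1/\epsilon)$ | $\widetilde O(\sqrt n)$ |
| [FLPS22] | polytopes | $O(n\log^5m)$ | $\mathrm{polylog}(1/\epsilon)$ | polylogarithmic |
| Theorem 1 | polytopes | $O_\delta(n)$ | exact, given the seed | $\widetilde O(m^\delta+\ell)$ |
| Theorem 2 | all | $n+\delta$ | exact, given the seed | polynomial |

**Table 1.** Comparison of barriers. The work column omits polynomial factors in the input size.

### 1.2 Overview of Approach

There are two obstacles.

The first is precision. Sampling estimates an optimal barrier $F$ only to inverse-polynomial accuracy. However, self-concordance survives small perturbations of the first three derivatives. We therefore *define* a new barrier by gluing together estimated cubic Taylor polynomials of $F$ on small cells. This needs a partition of unity that adapts to the local norm, has polynomial overlap, and can be computed from $x$ alone. We obtain one by rounding the segment from $0$ to $x$ to a sequence of randomly shifted lattices.

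The second obstacle is depth. Lewis weights with a constant exponent vary slowly, but their ellipsoid can be too large by a factor $m^{\Theta(\delta)}$. The exponent $\log m$ repairs the ellipsoid but makes the weights vary quickly, which is the source of the logarithmic factors in [LS19].

**Our Approach.** We keep the exponent constant and add a log-partition function resembling the universal barrier, whose Hessian controls every constraint. The two terms help each other. The Lewis weights regularize the underlying measure, so that a diffusion samples it in depth $m^{O(\delta)}$. In turn, an integration by parts shows that the dependence of this measure on the weights does not harm self-concordance.

### 1.3 Related Work

We use several known ideas.

- The gluing is a Whitney-type construction. Making estimates consistent through random shifts goes back at least to Saks and Zhou [SZ99].
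- Regularized Lewis weights are from [LS19]. Our weight iteration adapts one in [GSZ26], and it maintains a version of the rounding condition of [FLPS22].
- The sampler is the Newton–Langevin diffusion [CLL+20]. Its contraction in Bregman transport cost is due to Ahn and Chewi [AC21]; we give a direct proof of the form we need.
- Parallel simulation by Picard iteration follows [SL19, ACV24].

### 1.4 Notation and Preliminaries

Let $|h|_x$ be the norm with unit ball $(K-x)\cap(x-K)$. The *level* $\ell(x)$ is the least integer $k\ge1+\log_2R$ with $(1+2^{-k})x\in K$. We have $\ell(x)=O(\ell)$ and $\mathrm{dist}(x,\partial K)\ge2^{-\ell(x)-1}$.

**Fact 1** [NN94]. For a $\nu$-self-concordant barrier, $|h|_x\le\|h\|_x\le3\nu|h|_x$. If $\|y-x\|_x\le1/2$, then $\|\cdot\|_x$ and $\|\cdot\|_y$ agree within a factor of 2.

The next two facts follow directly from the convexity of $K$.

**Fact 2.** If $y\in\theta x+(1-\theta)K$ with $0<\theta\le1$, then $|\theta h|_y\le|h|_x$. If $|y-x|_x\le1/4$, then $|\cdot|_x$ and $|\cdot|_y$ agree within a factor of 2, and $|\ell(x)-\ell(y)|\le2$.

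The *mesh of level $k$* is given by $t_0=0$, $t_j=2^{j-1-k}$ for $1\le j\le k$, and $t_{2k-j}=1-t_j$. Reflecting a mesh point in an adjacent one gives a number in $[-2^{-k},1+2^{-k}]$. If $\ell(x)\le k$, then $tx\in K$ for every $t$ in this interval.

**Fact 3.** If $\ell(x)\le k$, then the norms $|\cdot|$ at $t_jx$ and $t_{j+1}x$ agree within a factor of 2. Moreover, $|(t_{j+1}-t_j)x|_{tx}\le1$ for $t\in[t_j,t_{j+1}]$.

## 2 Our Algorithm

Call a $C^4$ $\nu$-self-concordant barrier $F$ *$\Lambda$-regular* if $\Lambda\ge\max\{n,\nu\}$ and $|\nabla^4F(x)[h,h,h,h]|\le\Lambda\|h\|_x^4$. Our meta-algorithm uses two subroutines.

- $\mathrm{Frame}(c)$ deterministically returns a matrix $\mathbf E$ with $\|u\|_\infty/\Lambda\le|\mathbf Eu|_c\le\|u\|_\infty$ for all $u$.
- $\mathrm{Estimate}(z,\zeta)$ returns $F(z)$ to additive error $\zeta$ with probability at least $3/4$.

Fix $0<\epsilon\le1/20$. At level $k$, let $\gamma$ and $\rho$ be the largest powers of two with
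$$\gamma\le\frac1{48nk},\qquad\rho\le c_0\,\epsilon\,\Lambda^{-14}k^{-6},$$
where $c_0$ is a small absolute constant. Let $\beta:\mathbb R\to[0,1]$ be an even $C^3$ piecewise polynomial with rational coefficients such that $\beta=1$ on $[0,\frac12-2\gamma]$, $\beta=0$ on $[\frac12-\gamma,\infty)$, and $|\beta^{(j)}|=O(\gamma^{-j})$.

For each level $k$, the seed stores $J_k$ independent *offset sequences* $o=(o_1,\dots,o_{2k})$, with each $o_j$ uniform in $(\gamma\mathbb Z\cap[0,1))^n$. It also stores $M_k$ independent random strings for Estimate. Both $J_k$ and $M_k$ are sufficiently large polynomials in $\Lambda$, $k$ and $1/\epsilon$.

**Round$(x,k,o)$.** Set $c_0=0$. For $j=1,\dots,2k$, let $\mathbf E=\mathrm{Frame}(c_{j-1})$ and write, uniquely,
$$t_jx=c_j+\rho\mathbf Eu_j,\qquad c_j\in\rho\mathbf E(o_j+\mathbb Z^n),\quad u_j\in[-\tfrac12,\tfrac12)^n .$$
Return $c=c_{2k}$ and $u_1,\dots,u_{2k}$.

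**Model$(c,k)$.** Let $g(u)=F\big(c+\mathrm{Frame}(c)u/(3\Lambda)\big)$ and $\eta=\rho^4\Lambda^{-10}$. Approximate the derivatives of $g$ at $0$ of order at most three by forward differences with step $\eta$. Obtain each value of $g$ as the median of $M_k$ runs of Estimate with accuracy $\eta^4$, using the stored strings. Return the resulting cubic polynomial $p_c$, in the original coordinates.

**Algorithm 1 (Barrier Evaluation Meta-Algorithm).** On input $x\in\Omega$:

1. In parallel for $k=\ell(x)+1,\dots,\ell(x)+9$ and each stored $o$ of level $k$, run $\mathrm{Round}(x,k,o)$.
2. If $k-7\le\ell(c)\le k-3$, set $\chi_{k,o}=J_k^{-1}\prod_{j,i}\beta(u_{j,i})$ and $p_{k,o}=\mathrm{Model}(c,k)$. Otherwise set $\chi_{k,o}=0$.
3. Return
$$\psi(x)=(1+5\epsilon)\,\frac{\sum\chi_{k,o}\,p_{k,o}(x)}{\sum\chi_{k,o}}$$
and its derivatives, treating the points $c_j$ as constants.

**Lemma 1 (Exact Evaluation from Estimates).** *Let $F$ be $\Lambda$-regular. With probability at least $1-2^{-n}$, the function $\psi$ is a $(1+10\epsilon)\nu$-self-concordant barrier, and Algorithm 1 returns its true derivatives at every point.*

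The algorithm runs $\mathrm{poly}(\Lambda,\ell,1/\epsilon)$ parallel threads. Each makes $O(\ell)$ successive calls to Frame and then one parallel batch of calls to Estimate. These calls have inverse-polynomial accuracy and are made at points of level $\ell(x)+O(1)$.

### 2.1 Analysis of Round(·) and Model(·)

**Lemma 2 (Outcome of Round).** *Let $\ell(x)\le k$.*

1. *We have $|c_j-t_jx|_{t_jx}\le2\rho$ for all $j$.*
2. *With the $c_j$ held fixed, $u_j$ is affine in $x$, and moving $x$ by $h$ changes it by at most $(4\Lambda/\rho)|h|_x$ in $\ell_\infty$.*
3. *With probability at least $1-2^{-n-k-1}$, every $x$ with $\ell(x)=k-5$ has $\max_j\|u_j\|_\infty\le\frac12-2\gamma$ for at least half of the stored sequences.*

*Proof.* Suppose (1) holds for $j-1$. By Facts 2 and 3, the norms at $c_{j-1}$ and $t_jx$ agree within a factor of 4. Since $|c_j-t_jx|_{c_{j-1}}\le\rho/2$, we get (1) for $j$. The change in (2) is at most
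$$(\Lambda/\rho)|t_jh|_{c_{j-1}}\le(4\Lambda/\rho)|t_jh|_{t_jx}\le(4\Lambda/\rho)|h|_x .$$

For (3), first fix $x$. Given the earlier offsets, each coordinate of $u_j$ is uniform on a coset of $\gamma\mathbb Z$ modulo 1. Hence $\max_j\|u_j\|_\infty\le\frac12-3\gamma$ with probability at least $1-2nk\cdot6\gamma\ge3/4$. By Hoeffding's inequality, this holds for half of the stored sequences except with probability $e^{-J_k/8}$.

Take a union bound over a grid of points $\hat x$ of level at most $k$, fine enough that every $x$ of level $k-5$ has a grid point with $|x-\hat x|_{\hat x}\le\gamma\rho/(4\Lambda)$. A grid of size $\exp(O(n(k+\log(\Lambda/\rho))))$ suffices. If a sequence is good for $\hat x$, then by (2) and induction on $j$, the point $x$ has the same $c_j$, and its residuals differ by at most $\gamma$. ∎

**Lemma 3 (Outcome of Model).** *With probability at least $1-2^{-n-k-1}$, every $c$ that passes the test in Step 2 at level $k$, for any $x$, satisfies $\|\nabla^j(p_c-F)(c)\|_c=O(\rho^4)$ for $0\le j\le3$.*

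*Proof.* The point $c$ is determined by $o$ and $2k$ integer vectors. Since $|x|_x\le2^k$, their entries are $O(\Lambda2^k/\rho)$. So the number of possible $c$ is exponential in a polynomial. Each median fails with probability $e^{-\Omega(M_k)}$, and a union bound shows that all values used are accurate to $\eta^4$.

By Fact 1, the partial derivatives of $g$ of orders one to four are $O(\Lambda)$ on $\|u\|_\infty\le1/2$. Each difference quotient therefore has error $O(\Lambda\eta+\eta^4/\eta^3)=O(\Lambda\eta)$. A vector with $\|h\|_c\le1$ corresponds to $\|u\|_1\le3\Lambda^3$. The error in the local norm is thus $O(\Lambda^{10}\eta)=O(\rho^4)$. ∎

### 2.2 Proof of Lemma 1

Assume the events of Lemmas 2 and 3 hold for all $k$. This has probability at least $1-2^{-n}$.

*Smoothness.* Define $\chi_{k,o}$ by Step 2 on $\{\ell(x)\le k\}$, and as zero elsewhere. Since $|\ell(c)-\ell(x)|\le2$, it vanishes unless $k-9\le\ell(x)\le k-1$. So the algorithm includes every nonzero term, the sums are locally finite, and $\chi_{k,o}$ vanishes near the boundary of $\{\ell(x)\le k\}$.

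If all residuals at $x$ satisfy $\|u_j\|_\infty<1/2$, then all the $c_j$ are locally constant. Otherwise, consider the first $j$ with $\|u_j\|_\infty=1/2$. The earlier centers are locally constant, so $\|u_j\|_\infty>\frac12-\gamma$ near $x$, and $\chi_{k,o}$ vanishes near $x$. Hence $\chi_{k,o}$ and $\chi_{k,o}p_{k,o}$ are $C^3$, and Step 3 differentiates them correctly.

*Error.* Let $Z=\sum\chi_{k,o}$. For $k=\ell(x)+5$ the test in Step 2 always passes, so Lemma 2(3) gives $1/2\le Z\le9$. At the levels relevant to $x$, the values of $k$, $\gamma$ and $\rho$ agree up to constant factors. By Lemma 2(2), for $j\le3$,
$$\|\nabla^j\chi_{k,o}\|_x=O(\Gamma^j/J_k),\qquad\Gamma=\Lambda^3k^2/\rho .$$
Since $\|x-c\|_c=O(\Lambda\rho)$, Taylor's theorem and Lemma 3 give
$$\|\nabla^j(p_c-F)(x)\|_x=O(\Lambda^5\rho^{4-j})=O(\Lambda^5\rho^4\Gamma^j).$$
Put $e=Z^{-1}\sum\chi_{k,o}(p_{k,o}-F)$. By the Leibniz rule, for $j\le3$,
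$$\|\nabla^je\|_x=O(\Lambda^5\rho^4\Gamma^3)=O(\Lambda^{14}k^6\rho)\le\epsilon .$$

*Conclusion.* We have $\psi=(1+5\epsilon)(F+e)$. Along a direction with $\|h\|_x=1$, the second derivative of $F+e$ is at least $1-\epsilon$. Its first and third derivatives are at most $\sqrt\nu+\epsilon$ and $2+\epsilon$ in absolute value. For $\epsilon\le1/20$,
$$\frac{(1+\epsilon/2)^2}{(1-\epsilon)^3}\le1+5\epsilon,\qquad\frac{(1+5\epsilon)(1+\epsilon)^2}{1-\epsilon}\le1+10\epsilon .$$
These give the two inequalities of Definition 1. Since $e$ is bounded, $\psi$ tends to infinity at $\partial K$. ∎

## 3 The Parallel Algorithm

We now construct a regular $O(n)$-barrier for polytopes that can be estimated in low depth. Fix an integer $q\ge2$. In this section, hidden constants may depend on $q$. By repeating rows, we may assume that $m$ exceeds any given constant. Set
$$\alpha=1/q,\qquad D=m^{1/q},\qquad L=D^4 .$$

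Let $s(x)=\mathbf Ax+\mathbf 1$ and $\mathbf A_x=\mathrm{Diag}(s(x))^{-1}\mathbf A$. For a direction $h$, write $z=\mathbf A_xh$, so that $|h|_x=\|z\|_\infty$. Given $x\in\Omega$ and $w\in\mathbb R^m_{>0}$, define for $X\in\Omega$
$$\xi_i=\frac{s_i(X)}{s_i(x)},\qquad f(X)=\sum_i\Big(m^{-3}\xi_i^{-q}+\frac{w_i\xi_i^2}{L}\Big),\qquad V(y)=\sup_{X\in\Omega}\{y^\top(X-x)-f(X)\}.$$
Our barrier will be a constant multiple of $F_0(x)=\max_w\Phi(x,w)$, where $\mathbf W=\mathrm{Diag}(w)$ and
$$\Phi(x,w)=\log\det(\mathbf A_x^\top\mathbf W\mathbf A_x)+\sum_i\Big(\frac{w_i}D-\frac{w_i^{1+\alpha}}{1+\alpha}\Big)+G(x,w),\qquad G(x,w)=\log\int e^{-V(y)}\,dy .$$
Without $G$, this is a regularized Lewis weight problem.

Expectations refer to $y$ drawn with density proportional to $e^{-V}$, and to $X=x+\nabla V(y)$. Thus $y=\nabla f(X)$ and $\nabla^2V=\mathbf H^{-1}$, where $\mathbf H=\nabla^2f(X)$. We write
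$$\pi_i=m^{-3}\xi_i^{-q},\quad\lambda_i=q\pi_i/\xi_i,\quad\theta_i=\mathbb E\xi_i^2/L,\quad r_i=[\mathbf A_x(\mathbf A_x^\top\mathbf W\mathbf A_x)^{-1}\mathbf A_x^\top]_{ii}.$$
The leverage scores $\sigma_i=w_ir_i$ are at most 1 and sum to $n$.

### 3.1 Moment Estimates

We call the $2m$ summands $g_j$ of $f$ *walls* (the $\pi_i$) and *springs* (the $w_i\xi_i^2/L$). For $b\in\mathbb R^{2m}$, put $g_b=\sum_jb_jg_j$. Gradients are taken in $X$, and $\|\cdot\|_*$ denotes the $\mathbf H^{-1}$-norm. Cauchy–Schwarz gives
$$\|\nabla g_b\|_*^2\le\sum_jb_j^2\,(g_j')^2/g_j''\le2g_{b^2},\tag{3.1}$$
where primes denote derivatives in $\xi_i$.

Let $\mathcal Ag=\mathrm{tr}(\mathbf H^{-1}\nabla^2g)-(X-x)^\top\nabla g$. For the vector field $U(y)=\nabla g(X(y))$, this equals $\mathrm{div}\,U-\nabla V^\top U$. Integration by parts and the Brascamp–Lieb inequality [BL76] give
$$\mathbb E[k\,\mathcal Ag]=-\mathbb E[\nabla k^\top\mathbf H^{-1}\nabla g],\qquad\mathbb E(\mathcal Ag)^2=\mathbb E\big[\mathrm{tr}\big((\mathbf H^{-1}\nabla^2g)^2\big)+\|\nabla g\|_*^2\big],\tag{3.2}$$
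$$\mathrm{Var}\,k\le\mathbb E\|\nabla k\|_*^2.\tag{3.3}$$
All the functions we use grow polynomially in $y$, because $f(X)\le f(x)+y^\top(X-x)$. The density decays exponentially. This justifies these identities and differentiation under the integral.

**Lemma 4 (Moments).**

1. $\mathbb E\xi_i=1$, $\ \mathbb E\xi_i^2\le(1+3Lr_i)^{1/2}$, *and* $\mathbb E\xi_i^4\le(1+3Lr_i)^{3/2}$.
2. $q\pi_i\le\lambda_i/D+q/m^2$, $\ q\,\mathbb E\pi_i\le\mathbb E\lambda_i$, *and* $\sum_i\mathbb E\lambda_i\le3n$.
3. $\mathbb E(\mathcal Ag_b)^2\le\sum_{\rm walls}b_j^2\,\mathbb E\lambda_j+4\sum_{\rm springs}b_j^2\,\mathbb Eg_j$.
4. $\sum_iz_i^2\,\mathbb E\lambda_i\le\mathrm{Var}(h^\top y)$ *and* $\|z\|_\infty^2\le\mathrm{Var}(h^\top y)$.
5. $\mathbb Ef\le3n+\sum_iw_i\theta_i$, *and* $\Pr[\sqrt f\ge\sqrt{\mathbb Ef}+t]\le3e^{-ct}$ *for an absolute constant $c>0$.*

*Proof.* (1) The identity $\mathbb E\mathcal A\xi_i=0$ gives $\mathbb E\xi_i=1$. The springs give $\|\nabla\xi_i\|_*^2\le v:=Lr_i/2$. By (3.3), $\mathbb E\xi_i^2\le1+v$ and
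$$\mathbb E\xi_i^4\le(\mathbb E\xi_i^2)^2+4v\,\mathbb E\xi_i^2\le(1+5v)\,\mathbb E\xi_i^2 .$$
Hölder's inequality gives $(\mathbb E\xi_i^2)^3\le(\mathbb E\xi_i)^2\,\mathbb E\xi_i^4$. Both bounds follow.

(2) For the first claim, consider $\xi_i\le1/D$ and $\xi_i>1/D$ separately. Next let $\kappa_j=\mathrm{tr}(\mathbf H^{-1}\nabla^2g_j)\ge0$, so that $\sum_j\kappa_j=n$. The identity $\mathbb E\mathcal Ag_j=0$ gives
$$\mathbb E\kappa_j=\mathbb E\lambda_j-q\,\mathbb E\pi_j\ \text{ for walls},\qquad\mathbb E\kappa_j\le2\,\mathbb Eg_j\ \text{ for springs}.$$
This proves the second claim. Summing over the walls gives $(1-1/D)\sum_i\mathbb E\lambda_i\le n+q/m$, which proves the third.

(3) If $\mathbf B_j\succeq0$ and $\sum_j\mathbf B_j=\mathbf I$, then
$$\Big\|\sum_jb_j\mathbf B_j\Big\|_F^2\le\sum_jb_j^2\,\mathrm{tr}\,\mathbf B_j.\tag{3.4}$$
So the trace term in (3.2) is at most $\sum_jb_j^2\kappa_j$. Now use the expressions for $\mathbb E\kappa_j$ and the first inequality in (3.1). There $(g_j')^2/g_j''$ is at most $g_j$ for walls and equals $2g_j$ for springs.

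(4) Let $Q=\sum_iz_i^2\,\mathbb E\lambda_i$ and $g=\sum_iz_i\pi_i$. The gradient of $h^\top y$ is $\mathbf Hh$, so (3.2) gives $\mathbb E[(h^\top y)\mathcal Ag]=Q$. By (3), $\mathbb E(\mathcal Ag)^2\le Q$. Since $\mathcal Ag$ has mean zero, Cauchy–Schwarz gives $Q\le\mathrm{Var}(h^\top y)$.

For the second claim, scale $h$ so that the variance is 1. A log-concave variable of variance 1 deviates from its mean by more than $t$ with probability at most $e^{1-t}$ [LV07]. Hence $\mathbb Ee^{th^\top y}<\infty$ for $|t|<1$. If $x+th\notin K$, then $th^\top y-V(y)\ge0$ on an open cone, and this expectation is infinite. So $x+th\in K$ for $|t|<1$, which means $\|z\|_\infty\le1$.

(5) The bound on $\mathbb Ef$ follows from (2). By (3.1), $\|\nabla\sqrt f\|_*^2\le1/2$. The Poincaré inequality (3.3) implies exponential concentration for such functions [BGL14, §4.4]. ∎

### 3.2 Self-Concordance

Consider the curve $(x+th,\ w\circ(1+t\tau))$, and use dots for derivatives in $t$ at $t=0$. Along the curve, $f$ becomes $f_t=\sum_jc_j(t)g_j$, where
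$$c_j(t)=(1+tz_i)^q\ \text{ for wall }i,\qquad c_j(t)=(1+t\tau_i)(1+tz_i)^{-2}\ \text{ for spring }i .$$
Put $b_j=q|z_i|$ for walls and $b_j=3(|z_i|+|\tau_i|)$ for springs. Then $|c_j^{(k)}(0)|\le b_j^k$ for $k\le3$. Let $Y=g_{b^2}$ and $\mu=\mathbb EY$.

Write $S(t,y)=-V_t(y)$. At fixed $y$, we have $\dot X=-\mathbf H^{-1}\nabla\dot f$ and
$$\dot S=h^\top y+\dot f,\qquad\ddot S=\ddot f-\|\nabla\dot f\|_*^2,\qquad\dot G=\mathbb E\dot S,\qquad\ddot G=\mathbb E\ddot S+\mathrm{Var}\,\dot S.\tag{3.5}$$
By (3.1) and (3.3), $|\ddot S|\le3Y$ and $\mathrm{Var}\,\dot f\le2\mu$. For a function $k_t(X)$, the first identity in (3.2) gives
$$\tfrac d{dt}\,\mathbb Ek=\mathbb E[\partial_tk]+\mathrm{Cov}\big(k,\ \dot S+\mathcal A\dot f\big),\tag{3.6}$$
where $\partial_t$ is taken at fixed $X$. This formula lets us avoid differentiating $\ddot S$ at fixed $y$, where the derivative can be very large.

**Lemma 5 (The Weights).** *We have $\partial G/\partial w_i=\theta_i$ and $-2\,\mathrm{Diag}(\theta_i/w_i)\preceq\nabla^2_wG\preceq0$. The function $\Phi(x,\cdot)$ has a unique maximizer, which is smooth in $x$. At the maximizer, with $\omega_i=w_i^{1+\alpha}$,*
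$$w_i^\alpha=r_i+1/D+\theta_i,\qquad r_i\le1,\qquad1/m\le w_i\le2^q,\qquad w_i\theta_i\le2\omega_i/D,\qquad\omega_i\le2\sigma_i+O(1/m).$$

*Proof.* For $h=0$, (3.5) gives $\dot G=\sum_iw_i\theta_i\tau_i$ and $\ddot G=\mathrm{Var}\,\dot f-\mathbb E\|\nabla\dot f\|_*^2$. The Hessian bounds follow from (3.1) and (3.3).

Thus $\Phi$ has a negative definite Hessian in $w$ and tends to $-\infty$ as $\|w\|\to\infty$. Its partial derivative $r_i+1/D+\theta_i-w_i^\alpha$ is positive when $w_i\le1/m$. This gives existence, uniqueness, smoothness and the displayed equation.

From $r_i\le w_i^\alpha$ and $r_i\le1/w_i$ we get $r_i\le1$. Lemma 4(1) then gives $\theta_i\le2/D^2$, so $w_i^\alpha\le2$. Since $w_i/D\le\omega_i$, we have $w_i\theta_i\le2\omega_i/D$.

Finally, $\omega_i\le\sigma_i+2w_i/D$. If $w_i^\alpha\ge4/D$, this gives $\omega_i\le2\sigma_i$. Otherwise $\omega_i\le(4/D)^{q+1}=O(1/m)$. ∎

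**Lemma 6 (Self-Concordance).** *A constant multiple $F$ of $F_0-F_0(0)$ is an $O(n)$-self-concordant barrier, and it is $m^{O(1)}$-regular.*

*Proof.* Fix $x$ and its maximizer $w$. Scale $h$ so that
$$\sum_i\sigma_iz_i^2+\mathrm{Var}(h^\top y)=1 .$$
Write $\|v\|_\omega^2=\sum_i\omega_iv_i^2$. Lemmas 4 and 5 give, for any $\tau$,
$$\|z\|_\infty\le1,\qquad\sum_iz_i^2\,\mathbb E\lambda_i\le1,\qquad\|z\|_\omega=O(1),\qquad\mu=O(1/D)\,(1+\|\tau\|_\omega^2).\tag{3.7}$$

Let $\phi_\tau(t)$ be the value of $\Phi$ along the curve. Then $F_0(x+th)\ge\phi_\tau(t)$, with equality at $t=0$. If $\tau$ is the derivative of the logarithm of the maximizer, the two sides differ by $O(t^4)$, and so their first three derivatives agree.

To differentiate the log-determinant, set $\mathbf M=(\mathbf A_x^\top\mathbf W\mathbf A_x)^{-1}$. Let $\bar a_i$ be row $i$ of $\mathbf A_x$, let $d_i(t)=(1+t\tau_i)(1+tz_i)^{-2}$, and put
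$$\mathbf N_k=\sum_id_i^{(k)}(0)\,w_i\,\mathbf M^{1/2}\bar a_i\bar a_i^\top\mathbf M^{1/2}.$$
The first three derivatives of the log-determinant are
$$\mathrm{tr}\,\mathbf N_1,\qquad\mathrm{tr}\,\mathbf N_2-\mathrm{tr}\,\mathbf N_1^2,\qquad\mathrm{tr}\,\mathbf N_3-3\,\mathrm{tr}\,\mathbf N_1\mathbf N_2+2\,\mathrm{tr}\,\mathbf N_1^3 .$$
Here $\dot d_i=\tau_i-2z_i$ and $\ddot d_i=6z_i^2-4\tau_iz_i$. By (3.4), $\|\mathbf N_k\|_F^2\le\sum_i\sigma_id_i^{(k)}(0)^2$.

*First derivative.* Taking $\tau=0$ in (3.5) gives
$$\nabla F_0(x)[h]=\sum_iz_i\big(-2\sigma_i+2w_i/L-2w_i\theta_i-\mathbb E\lambda_i+q\,\mathbb E\pi_i\big).\tag{3.8}$$
The coefficient of $z_i$ is $O(\omega_i+\mathbb E\lambda_i)$, and these numbers sum to $O(n)$. By Cauchy–Schwarz and (3.7), the derivative is $O(\sqrt n)$.

*Second derivative.* For $\tau=0$, the log-determinant contributes at least $2\sum_i\sigma_iz_i^2$. Also $\mathrm{Var}\,\dot S\ge\frac34\mathrm{Var}(h^\top y)-3\,\mathrm{Var}\,\dot f$. Hence
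$$\nabla^2F_0(x)[h,h]\ge\ddot\phi_0\ge\tfrac34-9\mu\ge\tfrac12.\tag{3.9}$$

*Stability of the weights.* From now on, $\tau$ is the derivative of the logarithm of the maximizer. The regularizer has second derivative $-\alpha\|\tau\|_\omega^2$, and $\sigma_i\le\omega_i$. Therefore
$$0\le\ddot\phi_\tau\le6+4\|\tau\|_\omega-\alpha\|\tau\|_\omega^2+2+7\mu .$$
With (3.7), this gives $\|\tau\|_\omega=O(1)$ and $\mu=O(1/D)$. By Lemma 4(3), both $\dot S-\mathbb E\dot S$ and $\mathcal A\dot f$ then have $L^2$ norm $O(1)$.

Apply (3.6) to $k_t=(1+tz_i)^{-2}\xi_i^2/L$. By Lemma 4(1),
$$|\dot\theta_i|\le2\theta_i+O\big((\mathbb E\xi_i^4)^{1/2}/L\big)=O(L^{-1/4})=O(1/D).$$
Also $|\dot r_i|\le r_i(2|z_i|+\|\mathbf N_1\|_F)=O(r_i)$. Differentiating the equation in Lemma 5 gives $\alpha w_i^\alpha\tau_i=\dot r_i+\dot\theta_i$. Since $w_i^\alpha\ge r_i+1/D$, we conclude that $\|\tau\|_\infty=O(1)$, and so $\|b\|_\infty=O(1)$.

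*Third derivative.* The log-determinant and the regularizer contribute $O(1)$, because $z$ and $\tau$ are bounded in both $\|\cdot\|_\infty$ and $\|\cdot\|_\omega$. By (3.5) and (3.6),
$$\dddot G=\mathbb E[\partial_t\ddot S]+\mathrm{Cov}\big(\ddot S,\ 3\dot S+\mathcal A\dot f\big)+\mathbb E(\dot S-\mathbb E\dot S)^3 .$$
We bound the three terms in turn.

- At fixed $X$,
$$\partial_t\ddot S=\dddot f-2\nabla\ddot f^\top\mathbf H^{-1}\nabla\dot f+\nabla\dot f^\top\mathbf H^{-1}(\nabla^2\dot f)\mathbf H^{-1}\nabla\dot f .$$
By (3.1), this is at most $7\|b\|_\infty Y$ in absolute value, so the first term is $O(1)$.
- By (3.1) and (3.3), $\mathrm{Var}\,Y\le2\|b\|_\infty^2\mu$. Thus $\mathbb E\ddot S^2\le9\,\mathbb EY^2=O(1)$, and the second term is $O(1)$.
- Let $Z=\dot f-\mathbb E\dot f$. Applying (3.3) to $Z^2$ gives $\mathbb EZ^4\le4\mu^2+8(\mathbb EZ^4\,\mathbb EY^2)^{1/2}$, so $\mathbb EZ^4=O(1)$. The log-concave variable $h^\top y$ has variance at most 1, so its third absolute central moment is $O(1)$. Hence the third term is $O(1)$.

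With (3.9), these bounds give the inequalities of Definition 1 for a constant multiple of $F_0$, with $\nu=O(n)$.

*Behavior at the boundary.* By (3.9) and Lemma 4(4), $\nabla^2F_0[h,h]\ge\frac12|h|_x^2$. For $x\in\partial K$, the function $t\mapsto F_0(tx)$ therefore has second derivative at least $\frac12(1-t)^{-2}$. So $F_0$ tends to infinity uniformly at $\partial K$.

*Regularity.* Let $w\in[1/m,O(1)]^m$ be arbitrary, and let $\|z\|_\infty,\|\tau\|_\infty\le1$. Differentiate $\dot S$ repeatedly, using $\dot X=-\mathbf H^{-1}\nabla\dot f$. Every derivative of $S$ of order at most four is a sum of $m^{O(1)}$ terms. Each term is an $O(1)$ coefficient times a product of $O(1)$ factors $\xi_i^{\pm1}$ and entries of $\mathbf A_x\mathbf H^{-1}\mathbf A_x^\top$.

These entries are at most $mL$, and $\xi_i^{\pm1}\le m^{O(1)}(1+f)$. By Lemma 4(5), every fixed moment of $f$ is $m^{O(1)}$. So all derivatives of $G$ of orders one to four are $m^{O(1)}$, and the same is immediate for the other terms of $\Phi$.

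Finally, the Hessian of $\Phi$ in $\tau$ is at most $-\alpha m^{-2}\mathbf I$. Implicit differentiation gives $|\nabla^4F_0[h,h,h,h]|\le m^{O(1)}|h|_x^4$. ∎

### 3.3 Computing the Weights

We use the following sampler, which is proved in Appendix A.

**Lemma 7 (Parallel Sampling).** *Let $f(v)=\sum_{i=1}^m\varphi_i(a_i^\top v)$ with $\sum_ia_ia_i^\top=\mathbf I$, where each $\varphi_i''$ has three bounded continuous derivatives. Suppose that, for some $N,\kappa\ge1$ and all $i,u,v$,*
$$1/N\le\varphi_i''(u)\le N,\qquad(1+|u|)\,|(\log\varphi_i'')'(u)|\le\kappa,\qquad a_i^\top\nabla^2f(v)^{-1}a_i\le\kappa .$$
*Let $y$ have density proportional to $e^{-f^*}$, where $f^*$ is the convex conjugate. Using evaluations of the $\varphi_i''$, one can sample within 2-Wasserstein distance $\zeta$ of the law of $\nabla f^*(y)$. The depth is $\kappa^3\log^{O(1)}(mN\kappa/\zeta)$ and the work is $\mathrm{poly}(mN\kappa/\zeta)$.*

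**Lemma 8 (Expectations).** *Suppose $w\in[1/m,O(1)]^m$ and $\max_ir_i=O(1)$. Then all of $\theta_i$, $\mathbb E\pi_i$ and $\mathbb E\lambda_i$ can be estimated to error $\zeta$, with failure probability $\zeta$, in depth $D^{15}\log^{O(1)}(m/\zeta)$ and work $\mathrm{poly}(m/\zeta)$.*

*Proof.* Let $\zeta_0=(\zeta/m)^C$ for a large constant $C$, and let $T=\log(1/\zeta_0)$. Here $\mathbb Ef=O(m)$, so Lemma 4(5) gives $\sqrt f\le mT$ except with probability $\zeta_0$. On this event, every $\xi_i$ lies in $[\xi_0,m^3T]$, where $\xi_0=1/(D^5T)$. Clipping $\xi_i$ to this interval changes the expectations by at most $m^{O(1)}T^{O(1)}\sqrt{\zeta_0}$. It also makes the integrands bounded and Lipschitz, with constants $(mT)^{O(1)}$.

Choose a smooth convex function $\vartheta$ that equals $\xi_0/2$ for $\xi\le0$ and equals $\xi$ for $\xi\ge\xi_0$. Replace each wall $\pi$ by the function on $\mathbb R$ that agrees with it for $\xi\ge\xi_0$ and has second derivative $\pi''(\vartheta(\xi))$.

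This lowers $f$ and so raises $V$. It changes neither $V(y)$ nor $X(y)$ where all $\xi_i\ge\xi_0$. The law of $X$ therefore changes by at most $\zeta_0$ in total variation.

Now choose coordinates for $X-x$ in which $\mathbf A_x$ has orthonormal columns, and put $u=\xi_i-1$. The modified function satisfies the first two hypotheses of Lemma 7 with $N=(mT)^{O(1)}$ and $\kappa=O(1/\xi_0)$. The third holds because $\|\nabla\xi_i\|_*^2\le Lr_i/2=O(D^4)$. Average polynomially many samples in parallel. ∎

**Lemma 9 (Weight Iteration).** *The maximizer of $\Phi(x,\cdot)$ can be approximated to error $\zeta$ in $O(\log(m/\zeta))$ calls to Lemma 8. All iterates satisfy the hypotheses of that lemma.*

*Proof.* Start at $w=\mathbf 1$. With a small constant $\eta>0$, iterate
$$(w_i^+)^\alpha=(1-\eta)w_i^\alpha+\eta\,(r_i+1/D+\tilde\theta_i).$$
Here $\tilde\theta_i$ is an estimate of $\theta_i$ with error $\zeta_1$, clipped to $[0,1/D]$.

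The iteration preserves $w_i^\alpha\ge1/D$. It also preserves the rounding condition $r_i\le4q\,w_i^\alpha$. To see this, put $\varrho=r_i/w_i^\alpha\le4q$. Since $w^+\ge(1-\eta)^qw$,
$$\frac{r_i^+}{(w_i^+)^\alpha}\le\frac{(1-\eta)^{-q}\varrho}{1-\eta+\eta\varrho}\le\frac{(1+2q\eta)\,4q}{1+(4q-1)\eta}\le4q .$$
Together with $r_i\le1/w_i$, this gives $r_i\le4q$. Hence $w_i=O(1)$ and $\theta_i=O(D^{-2})\le1/D$. For small $\eta$, the vectors $w$ and $w^+$ agree within a factor of 2.

Let $\mathcal H(w)=\sum_iw_i^{1+\alpha}/(1+\alpha)$, with Bregman divergence $\mathcal B$. By Lemma 5, $-\nabla_w^2\Phi\succeq\nabla^2\mathcal H$ everywhere. On the segment from $w$ to $w^+$, (3.4) and Lemma 5 give
$$-\nabla_w^2\Phi\preceq\nabla^2\mathcal H+\mathrm{Diag}\big((r_i+2\theta_i)/w_i\big)\preceq\eta^{-1}\nabla^2\mathcal H .$$
Let $w^*$ be the maximizer. These two bounds imply
$$\nabla_w\Phi(w)^\top(w^*-w^+)\ge\Phi(w^*)-\Phi(w^+)+\mathcal B(w^*,w)-\mathcal B(w^+,w)/\eta .$$
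The update reads $\nabla\mathcal H(w^+)=\nabla\mathcal H(w)+\eta(\nabla_w\Phi(w)+e)$ with $\|e\|_\infty\le\zeta_1$. The three-point identity therefore gives
$$\mathcal B(w^*,w^+)\le(1-\eta)\,\mathcal B(w^*,w)+O(m\zeta_1).$$
On the range of the iterates, $\mathcal B(w^*,w)=\Omega(\|w^*-w\|_2^2)$. Take $\zeta_1=(\zeta/m)^{O(1)}$. ∎

### 3.4 Proof of Main Theorem (Parallel)

Take $q=\lceil15/\delta\rceil$. Apply Lemma 1 with $\epsilon=1/20$ to the barrier $F$ of Lemma 6, with $\Lambda=m^{O(1)}$.

For $\mathrm{Frame}(c)$, return $\mathbf E$ with $\mathbf E^\top\mathbf A_c^\top\mathbf A_c\mathbf E=\mathbf I/n$. Then $\|u\|_\infty/\sqrt{mn}\le|\mathbf Eu|_c\le\|u\|_\infty$. Matrix inversion and Cholesky factorization take polylogarithmic depth and polynomial work.

To implement Estimate at a point $x$, write $F(x)=\int_0^1\nabla F(tx)[x]\,dt$ and split the integral along the mesh of level $\ell(x)$. By Facts 1 and 3, after each piece is rescaled to unit length, the integrand has derivative $m^{O(1)}$. A Riemann sum with $\mathrm{poly}(m,\ell,1/\zeta)$ nodes therefore suffices.

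At all nodes in parallel, approximate the weights by Lemma 9 and evaluate (3.8) by Lemma 8. Formula (3.8) is the partial derivative of $\Phi$ in $x$ for every $w$. By the regularity estimate in Lemma 6, an error in $w$ changes it by at most $m^{O(1)}$ times that error.

So Estimate has polynomial work and depth $D^{15}\log^{O(1)}(m\ell/\zeta)$, and $D^{15}\le m^\delta$. Round adds depth $\ell\log^{O(1)}m$. The remaining steps of Algorithm 1 are sums, products and medians of polynomially many terms. ∎

## 4 The Sequential Algorithm

For a general body we use the universal barrier $F(x)=\log\mathrm{vol}\big((K-x)^\circ\big)$. Lee and Yue [LY21] proved that it is $n$-self-concordant.

**Lemma 10.** *The universal barrier is $(16n)^4$-regular.*

*Proof.* The map $y\mapsto y/(1-th^\top y)$ sends $(K-x)^\circ$ onto $(K-x-th)^\circ$. Computing its Jacobian gives
$$F(x+th)=F(x)+\log\mathbb E\,(1-th^\top y)^{-(n+1)},$$
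where $y$ is uniform on $(K-x)^\circ$. If $\|h\|_x\le1$, then $|h^\top y|\le1$. For complex $t$ with $|t|\le1/(4(n+1))$, the expectation is within $1/3$ of 1. Its logarithm is therefore holomorphic there and bounded by $1/2$. Cauchy's estimate bounds the fourth derivative by $12\,(4(n+1))^4\le(16n)^4$. ∎

### 4.1 Proof of Main Theorem (Sequential)

We use two standard results about a convex body with a membership oracle and known inner and outer balls.

- The ellipsoid method deterministically finds an ellipsoidal rounding with ratio $O(n^{3/2})$. It also implements a weak membership oracle for the polar body [GLS88, Chapter 4].
- Given a weak membership oracle, the volume can be estimated within a factor $1+\zeta$, with probability $3/4$, by a randomized algorithm [DFK91].

The running times are polynomial in $n$, in the logarithms of the radii and, for the volume, in $1/\zeta$.

Rounding the symmetric body $(K-c)\cap(c-K)$ implements $\mathrm{Frame}(c)$ with $\Lambda=O(n^4)$ and a factor of 2 to spare. We may therefore truncate the entries of the frame to $O(\ell(c)+\log n)$ bits. Every center $c_j\in\rho\mathbf E(o_j+\mathbb Z^n)$ then has polynomial bit length, and this length does not grow with $j$.

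The volume algorithm, applied to the polar body, implements Estimate. All other steps of Algorithm 1 are rational operations. Lemma 1 with $\epsilon=\delta/(20n)$ gives parameter at most $n+\delta$. ∎

## Appendix A. Technical Proofs: The Parallel Sampler

We prove Lemma 7. Write $V=f^*$ and $\mathbf H=\nabla^2f(v)$, so that $\mathbf I/N\preceq\mathbf H\preceq N\mathbf I$. Let $y$ have density proportional to $e^{-V}$, and put $v^*=\nabla V(y)$.

Let $\mathbf A$ have rows $a_i$, let $d_i(v)=\varphi_i''(a_i^\top v)$, and let $\boldsymbol\Sigma(v)=\mathbf H^{-1}\mathbf A^\top\mathrm{Diag}(d)^{1/2}$. Then $\boldsymbol\Sigma\boldsymbol\Sigma^\top=\mathbf H^{-1}$. Consider the diffusion
$$dv_t=-v_t\,dt+\sqrt2\,\boldsymbol\Sigma(v_t)\,dB_t,$$
with semigroup $P_t$ and generator $\mathcal Ak=\mathrm{tr}(\mathbf H^{-1}\nabla^2k)-v^\top\nabla k$.

For a law $\mu$, define
$$\mathcal D(\mu)=\inf\mathbb E\,[V(y)+f(v)-y^\top v],$$
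where the infimum is over couplings of $v\sim\mu$ with $y$. The integrand is the Bregman divergence of $f$ between $v$ and $v^*$, so it lies between $\|v-v^*\|_2^2/(2N)$ and $N\|v-v^*\|_2^2/2$. Since $\mathbb Ev^*=0$, inequality (3.3) gives $\mathcal D(\delta_0)\le nN^2$.

### A.1 Contraction

**Lemma 11** (cf. [AC21]). $\mathcal D(\mu P_t)\le e^{-t}\mathcal D(\mu)$.

*Proof.* By Kantorovich duality [Vil09, Theorem 5.10],
$$\mathcal D(\mu)=\sup_k\Big\{\int k\,d\mu-J(k)\Big\},\qquad J(k)=\mathbb E\,[(f-k)^*(y)-V(y)],$$
where $k$ ranges over bounded continuous functions. By approximating from below and mollifying, we may restrict the supremum to smooth $k$ with bounded derivatives. Put $k_t=e^tP_tk$. It suffices to prove $J(k_t)\le e^tJ(k)$.

The function $k_t$ is bounded, has two bounded derivatives, and solves $\partial_tk_t=k_t+\mathcal Ak_t$. Let $U_t=(f-k_t)^*$. For almost every $y$, the supremum defining $U_t(y)$ is attained at a unique point $v=v(y)$. There $y=\nabla(f-k_t)(v)$ and $\mathbf R:=\nabla^2(f-k_t)(v)\succeq0$. By Sard's theorem, $\mathbf R\succ0$ for almost every $y$.

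By the envelope theorem, for almost every $(t,y)$,
$$\partial_tU_t(y)=(k_t+\mathcal Ak_t)(v)=U_t(y)-V(\nabla f(v))+n-\mathrm{tr}(\mathbf H^{-1}\mathbf R).$$
This derivative is $O(1+\|y\|_2)$ locally uniformly in $t$, so we may integrate it. Using $n-\mathrm{tr}(\mathbf H^{-1}\mathbf R)\le\log(\det\mathbf H/\det\mathbf R)$ and then Jensen's inequality,
$$\frac d{dt}J(k_t)\le J(k_t)+\log\frac{\int e^{-V(\nabla f(v(y)))}\,(\det\mathbf H/\det\mathbf R)\,dy}{\int e^{-V(y)}\,dy}.$$
The map $v\mapsto\nabla(f-k_t)(v)$ has Jacobian $\det\mathbf R$, and $v(y)$ is a right inverse of it. By the area formula, the numerator is at most $\int e^{-V(\nabla f(v))}\det\mathbf H\,dv$, which equals the denominator. So $\frac d{dt}J(k_t)\le J(k_t)$. ∎

### A.2 Simulating One Window

**Lemma 12.** *Let $\Delta=c/(\kappa^3\log(mN\kappa/\zeta_1))$ for a small absolute constant $c$. From any starting point $v_0$, we can approximate $v_\Delta$ with mean square error $\zeta_1^2$. The depth is polylogarithmic, and the work polynomial, in $mN\kappa/\zeta_1$.*

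*Proof.* Write $v_t=e^{-t}(v_0+Z_t)$, so that $dZ_t=\sqrt2\,e^t\,\boldsymbol\Sigma(v_t)\,dB_t$. The second hypothesis of Lemma 7 gives
$$|\log d_i(v_t)-\log d_i(v_0)|\le\kappa t+\kappa\,|a_i^\top Z_t| .$$
By the third hypothesis, $a_i^\top Z_t$ is a martingale with quadratic variation $O(\kappa\Delta)$ on $[0,\Delta]$. So all $d_i$ stay within a factor $e$ of their initial values, except with probability $2m\exp(-\Omega(1/(\kappa^3\Delta)))$.

Clip each $d_i$ to this range in the definitions of $\mathbf H$ and $\boldsymbol\Sigma$. The original and clipped processes agree outside the exceptional event. For both, $\mathbb E\|Z_\Delta\|_2^4=O((nN)^2)$. For small $c$, they therefore differ by at most $\zeta_1^2/10$ in mean square.

Let $\mathbf H_0=\nabla^2f(v_0)$. The clipped $\mathbf H$ is within a factor $e$ of $\mathbf H_0$. Put $\mathbf C=\mathrm{Diag}(d)^{1/2}\mathbf A\mathbf H^{-1/2}$, which has orthonormal columns. An infinitesimal change $\varepsilon$ in $\log d$ changes $\boldsymbol\Sigma$ by $\delta\boldsymbol\Sigma$, where
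$$\mathbf H^{1/2}\,\delta\boldsymbol\Sigma=\mathbf C^\top\mathrm{Diag}(\varepsilon)\big(\tfrac12\mathbf I-\mathbf C\mathbf C^\top\big).$$
Its squared Frobenius norm is at most $\sum_id_i\,(a_i^\top\mathbf H^{-1}a_i)\,\varepsilon_i^2=O(\kappa)\sum_id_i(v_0)\varepsilon_i^2$. A change $\delta v$ in $v$ produces $|\varepsilon_i|\le\kappa|a_i^\top\delta v|$. Hence the clipped coefficient satisfies
$$\|\mathbf H_0^{1/2}(\boldsymbol\Sigma(v)-\boldsymbol\Sigma(v'))\|_F^2=O(\kappa^3)\,\|v-v'\|_{\mathbf H_0}^2.\tag{A.1}$$

At fixed $Z$, we also have $|\partial_t\log d_i|\le\kappa$. So the coefficient of the equation for $Z$ is bounded and Lipschitz in $t$, with polynomial constants independent of $v_0$. By Itô's isometry and (A.1), the Euler scheme with polynomially many steps has mean square error at most $\zeta_1^2/10$.

We compute the Euler scheme by Picard iteration. Each round evaluates the coefficient at all time steps in parallel, using the previous trajectory, and then takes prefix sums. By Itô's isometry and (A.1), a round multiplies the largest mean square error, in the $\mathbf H_0$-norm, by $O(\kappa^3\Delta)\le1/4$. Logarithmically many rounds suffice. ∎

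### A.3 Proof of Lemma 7

Start at $0$ and apply Lemma 12 repeatedly, with fresh randomness in each window. Let $\mu_j$ be the law after $j$ windows.

Moving $v$ by $e$ increases the Bregman cost by at most $N\|v-v^*\|_2\|e\|_2+N\|e\|_2^2/2$. This is at most $\Delta/2$ times the cost, plus $O(N^3\|e\|_2^2/\Delta)$. Lemma 11 therefore gives
$$\mathcal D(\mu_{j+1})\le e^{-\Delta/2}\,\mathcal D(\mu_j)+O(N^3\zeta_1^2/\Delta).$$
Take $\zeta_1=(\zeta/(mN\kappa))^{C}$ for a large constant $C$. After $O(\Delta^{-1}\log(mN/\zeta))$ windows, we have $\mathcal D(\mu_j)\le\zeta^2/(2N)$, so the 2-Wasserstein distance is at most $\zeta$. The total depth is $\kappa^3\log^{O(1)}(mN\kappa/\zeta)$, and the work is polynomial. ∎
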